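# Tight Complexity of the Distributed Subgradient Method with Random Quantization, and Faster Rates from the Same Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed subgradient method with random quantization, agents round their iterates at random to a fixed grid before transmitting them, and a second stepsize damps the rounding noise. The known guarantees are much weaker than those for exact communication, and the rate of Xia, Du and Ren for weakly convex objectives requires Lipschitz gradients. We determine the dimension-free iteration complexity of this method for nonsmooth convex, strongly convex and weakly convex objectives. In all three cases it is the centralized complexity multiplied by $L^2\sigma^2/(\delta^2\varepsilon^2)$ for small target errors $\varepsilon$, where $L$ is the Lipschitz constant, $\sigma^2$ the quantization variance and $\delta$ the spectral gap. The lower bound holds on every network, for all stepsize sequences and averaging weights, and matches the upper bound up to a factor depending only on the number of agents. The best worst-case rates are thus $T^{-1/4}$, $T^{-1/3}$ and $T^{-1/4}$. We then show that a primal-dual update using the same randomly rounded iterates attains $T^{-1/2}$, $T^{-1/2}$ and $T^{-1/3}$. With error feedback on the same grid, it attains the centralized rates $T^{-1/2}$, $T^{-1}$ and $T^{-1/2}$.

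**Index Terms.** Distributed optimization, random quantization, weakly convex optimization, lower bounds.

## I. Introduction

Many estimation and learning tasks ask a network of agents to minimize an average of private functions while talking only to their neighbors. The distributed subgradient method [3] does this by alternating local averaging with local subgradient steps. On digital links the iterates must be quantized, and the rounding error of a fixed quantizer persists as the agents approach a solution.

Doan, Maguluri and Romberg [2] handle this error with unbiased rounding and two stepsizes: $\alpha_k$ for the subgradient and $\beta_k$ for the averaging. Xia, Du and Ren [1] allow general time-average weights and call the resulting scheme GDSRQ. They prove convergence of the weighted averages for convex objectives, and they bound the gradient of the Moreau envelope for weakly convex objectives with Lipschitz gradients.

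This article answers two questions left by these upper bounds. How fast is GDSRQ with the best stepsizes and weights? And can a different update do better with the same messages?

### A. Main Contributions

The table lists the error after $T$ iterations. The error is the objective gap for convex problems and the squared gradient of the Moreau envelope for weakly convex problems. Worst cases range over all dimensions, with the quantization variance fixed.

| | Convex | Strongly convex | Weakly convex |
|---|---|---|---|
| GDSRQ, earlier bounds | $\tilde O(T^{-1/4})$ [2] | $\tilde O(T^{-1/3})$, squared distance [2] | $T^{-1/4+o(1)}$, smooth only [1] |
| GDSRQ, best tuning (Theorems 1–3) | $\Theta(T^{-1/4})$ | $\Theta(T^{-1/3})$ | $\Theta(T^{-1/4})$ |
| Same messages (Theorem 4) | $O(T^{-1/2})$ | $O(T^{-1/2})$ | $O(T^{-1/3})$ |
| Error feedback (Theorem 4) | $O(T^{-1/2})$ | $O(T^{-1})$ | $O(T^{-1/2})$ |

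**Upper Bounds**: We remove the smoothness assumption from the rate in [1, Theorem 2], and prove that the Moreau gradient tends to zero almost surely along the whole sequence of every agent. Our bounds for GDSRQ contain no logarithms and depend on the network only through its spectral gap.

**Lower Bounds**: For each class we build one instance on which no stepsize sequence improves on these bounds. The stepsizes need not be monotone, and the output may be any point in the convex hull of all iterates.

**Faster Rates**: An update that accumulates the observed disagreement beats the lower bound for GDSRQ by a polynomial factor in every class. It still uses one subgradient and one quantized broadcast per agent and iteration.

### B. Related Works

We first discuss imperfect communication. A separate stepsize for noisy averaging appears in [4]. Rates for smooth objectives are proved in [5], [6], and asymptotic convergence for a broad nonsmooth nonconvex class in [7]. Lower bounds are known for noisy averaging alone [8], but we know of none for the rates in [1], [2].

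For convex problems, the rates of exact communication can be recovered by shrinking the quantizer over time [9] or by compressing differences [10]. The convex exponents in the last row of the table are therefore already attainable with other encoders. Primal-dual methods that exchange noisy or rounded iterates are analyzed in [11], [12] for smooth objectives. The method of Sarkar et al. [12] is the closest to our Algorithm 2. It has rate $O(1/T)$ for smooth unconstrained problems under a restricted secant inequality.

Algorithm 2 combines known devices: Chambolle–Pock extrapolation [13], used over networks in [14], stochastic saddle-point analysis [15], error feedback [16], restarts [17] and a proximal outer loop [18]. Our contribution there is the set of rates for nonsmooth constrained problems on a fixed grid.

We next turn to weak convexity. Davis and Drusvyatskiy [19] introduced the Moreau envelope as a Lyapunov function for subgradient methods, and [20] extended their analysis to networks with exact communication. Centralized lower bounds are classical in the convex cases [21] and were obtained by Li and Pan [22], through a block construction, in the weakly convex case. Our hard instance also uses blocks, and borrows the maximum of coordinates from [21] and the chain principle from [23]. Its new ingredient is a gate that halts progress whenever disagreement or rounding noise is too large.

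## II. Preliminaries

### A. Notations and Definitions

Vectors $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^d$ form the rows of a matrix $\mathbf X$, and $\bar{\mathbf x}$ is their mean. Matrices carry the *normalized* inner product $\langle\mathbf X,\mathbf X'\rangle=\frac1N\sum_i\langle\mathbf x_i,\mathbf x_i'\rangle$ and its norm. A vector is identified with the matrix whose rows all equal it. With $\mathbf X^\perp=\mathbf X-\bar{\mathbf x}$, we have
$$\|\mathbf X-\mathbf x\|^2=\|\bar{\mathbf x}-\mathbf x\|^2+\|\mathbf X^\perp\|^2 .$$
Projection onto $\mathcal X$ is denoted by $\mathcal P_{\mathcal X}$. In the theorems, $O(\cdot)$ hides absolute constants only.

### B. Distributed Subgradient with Random Quantization

There are $N\ge2$ agents, all starting at a point $\mathbf x_0$ of a compact convex set $\mathcal X\subset\mathbb R^d$. They minimize $f=\frac1N\sum_if_i$ over $\mathcal X$. Let $\mathbf x^*$ be a minimizer and $f^*=f(\mathbf x^*)$.

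**Assumption 1 (Objectives).** Each $f_i$ is $L$-Lipschitz on $\mathcal X$. Agent $i$ has a measurable subgradient oracle with $\|\mathbf g_i(\mathbf x)\|\le L$ and, for some $m\in\mathbb R$,
$$f_i(\mathbf y)\ge f_i(\mathbf x)+\langle\mathbf g_i(\mathbf x),\mathbf y-\mathbf x\rangle+\tfrac m2\|\mathbf y-\mathbf x\|^2,\qquad\mathbf x,\mathbf y\in\mathcal X.\tag{1}$$

**Assumption 2 (Network).** The weight matrix $\mathbf A=[a_{ij}]$ is nonnegative, symmetric, doubly stochastic and irreducible.

The eigenvalues of $\mathcal L=\mathbf I-\mathbf A$ lie in $[0,2]$. The smallest positive one is the spectral gap $\delta$.

The quantizer $Q$ rounds each coordinate, independently and without bias, to one of its two neighbors in $\Delta\mathbb Z$. Hence
$$\mathbb EQ(\mathbf x)=\mathbf x,\qquad\mathbb E\|Q(\mathbf x)-\mathbf x\|^2\le\sigma^2:=d\Delta^2/4 .$$

**Algorithm 1 (GDSRQ [1], [2]).** Agent $i$ broadcasts $\mathbf q_{i,k}=Q(\mathbf x_{i,k})$ and sets
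$$\mathbf x_{i,k+1}=\mathcal P_{\mathcal X}\Big[(1-\beta_k)\mathbf x_{i,k}+\beta_k\sum_ja_{ij}\mathbf q_{j,k}-\alpha_k\mathbf g_i(\mathbf x_{i,k})\Big].$$
The stepsizes $\alpha_k\ge0$ and $\beta_k\in[0,1]$ are deterministic. The output is a convex combination $\mathbf z_i=\sum_t\gamma^t\mathbf x_{i,t}$, possibly with random weights.

When $m=-\rho<0$, we use the Moreau envelope with parameter $1/(2\rho)$:
$$\varphi(\mathbf x)=\min_{\mathbf y\in\mathcal X}\big\{f(\mathbf y)+\rho\|\mathbf y-\mathbf x\|^2\big\}.$$
Its minimizer is denoted by $\hat{\mathbf x}$. We consider three classes.

| Class | Conditions | $\mathrm{err}(\mathbf x)$ | $M(\varepsilon)$ | $\bar\varepsilon$ |
|---|---|---|---|---|
| (C) | $m=0$, $\lVert\mathbf x_0-\mathbf x^*\rVert\le R$ | $f(\mathbf x)-f^*$ | $L^2R^2/\varepsilon^2$ | $LR$ |
| (S) | $m=\mu>0$ | $f(\mathbf x)-f^*$ | $L^2/(\mu\varepsilon)$ | $L^2/\mu$ |
| (W) | $m=-\rho$, $f(\mathbf x_0)-f^*\le\Phi$ | $\lVert\nabla\varphi(\mathbf x)\rVert^2/\rho$ | $L^2\Phi/(\rho\varepsilon^2)$ | $\min\{\Phi,L^2/\rho\}$ |

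Here $M(\varepsilon)$ is the complexity of the centralized subgradient method [19], [21]. We always take $0<\varepsilon\le\bar\varepsilon$. Put $\mathrm{Err}(\mathbf Z)=\frac1N\sum_i\mathrm{err}(\mathbf z_i)$. A method *reaches accuracy* $\varepsilon$ if its local outputs satisfy $\mathbb E\,\mathrm{Err}(\mathbf Z)\le\varepsilon$.

## III. Main Results and Convergence Analysis

The complexity of GDSRQ in all three classes is governed by one slowdown factor,
$$S(\varepsilon)=\frac1\delta+\frac{L^2\sigma^2}{\delta^2\varepsilon^2}.$$
We give the upper bounds first, then the lower bound, and then the faster method. Proofs are in the Appendix.

### A. Analysis of Convex Objective Functions

Write $\mathbf Y_k=\mathbf X_k^\perp$, and let $\mathbf G_k$ have rows $\mathbf g_i(\mathbf x_{i,k})$. Let $\mathbb E_k$ denote expectation given the history before $\mathbf X_k$ is rounded. Define
$$e_k=\frac{33L^2\alpha_k^2}{\delta\beta_k}+\sigma^2\beta_k^2 .$$

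**Lemma 1.** If $0<\beta_k\le1/2$ and $\mathbf x\in\mathcal X$ is determined by that history, then
$$\mathbb E_k\|\mathbf X_{k+1}-\mathbf x\|^2\le\|\mathbf X_k-\mathbf x\|^2-2\alpha_k\big(\langle\mathbf G_k,\mathbf X_k-\mathbf x\rangle+3L\|\mathbf Y_k\|\big)-\tfrac{\delta\beta_k}2\|\mathbf Y_k\|^2+e_k .$$

The two terms of $e_k$ are balanced by
$$\beta_k=\min\big\{1/2,\ (\alpha_kL/\sigma)^{2/3}\delta^{-1/3}\big\}.\tag{2}$$

**Theorem 1.** Let $m=\mu\ge0$, $\alpha_k>0$ and $0<\beta_k\le1/2$. If deterministic weights $\gamma^0,\dots,\gamma^{T-1}$ satisfy $\gamma^{t+1}(1-\mu\alpha_{t+1})/\alpha_{t+1}\le\gamma^t/\alpha_t$, then
$$\mathbb E\,\mathrm{Err}(\mathbf Z)\le\frac{\gamma^0(1-\mu\alpha_0)}{2\alpha_0}\|\mathbf x_0-\mathbf x^*\|^2+\sum_{t<T}\frac{\gamma^te_t}{2\alpha_t}.\tag{3}$$
With (2) and suitable $\alpha_k,\gamma^t$, GDSRQ reaches accuracy $\varepsilon$ in classes (C) and (S) within $O(M(\varepsilon)S(\varepsilon))$ iterations.

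The leading error terms scale as $\delta^{-1/2}T^{-1/4}$ and $\delta^{-2/3}T^{-1/3}$. The corresponding network factors in [2] are $\delta^{-2}$ and $\delta^{-3}$.

### B. Weakly-Convex Case

We recall the following facts.

**Lemma 2** ([19, Lemma 2.2], [1, Lemma 5])**.** The envelope is differentiable with $\nabla\varphi(\mathbf x)=2\rho(\mathbf x-\hat{\mathbf x})$, and $\mathbf x\mapsto\hat{\mathbf x}$ is $2$-Lipschitz. In particular, $\nabla\varphi$ is $6\rho$-Lipschitz.

It follows that
$$\mathrm{Err}(\mathbf X)\le2\,\mathrm{err}(\bar{\mathbf x})+72\rho\|\mathbf X^\perp\|^2.\tag{4}$$
Also $f^*\le\varphi\le f$ on $\mathcal X$. Since the proximal problem is $\rho$-strongly convex,
$$f(\mathbf y)+\rho\|\mathbf y-\mathbf x\|^2\ge\varphi(\mathbf x)+\tfrac\rho2\|\mathbf y-\hat{\mathbf x}\|^2,\qquad\mathbf y\in\mathcal X.\tag{5}$$

**Theorem 2.** Consider class (W) with positive stepsizes.

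(a) If all $\beta_k\le1/2$, then
$$\sum_{k<T}\mathbb E\big[\alpha_k\|\nabla\varphi(\bar{\mathbf x}_k)\|^2+\rho\delta\beta_k\|\mathbf Y_k\|^2\big]\le2\Phi+2\rho\sum_{k<T}e_k.\tag{6}$$

(b) With (2), a suitable constant $\alpha_k$ and a uniformly sampled iterate as output, GDSRQ reaches accuracy $\varepsilon$ within $O(M(\varepsilon)S(\varepsilon))$ iterations.

(c) Suppose $\sum\alpha_k=\infty$, $\sum\beta_k^2<\infty$ and $\sum\alpha_k^2/\beta_k<\infty$. Then, almost surely, $\mathbf Y_k\to0$, $\nabla\varphi(\mathbf x_{i,k})\to0$ for every $i$, and the values $\varphi(\mathbf x_{i,k})$ converge to a common limit.

**Remark.** No $f_i$ needs to be differentiable, so the theorem covers the phase retrieval loss simulated in [1] on any compact convex set. For strongly convex objectives, part (c) gives $\mathbf x_{i,k}\to\mathbf x^*$. Weighted averages then converge whenever the weight of each fixed iterate tends to zero, which recovers [1, Theorem 1].

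The limit in (c) need not be $\min\varphi$, although [1, Theorem 2] asserts this. For $f_i=\cos$ on $[-4,4]$ and $x_0=0$, no iterate ever moves, and $\varphi(0)=1>-1=\min\varphi$.

### C. Matching Lower Bounds

**Theorem 3.** For every $N\ge2$ there are constants $c_N,C_N>0$ with the following property. Let $\mathbf A$ satisfy Assumption 2 and fix one of the three classes. Assume $\mu\sigma\le c_NL$ in class (S), and $\rho\Phi\le L^2$ in class (W). Suppose
$$\varepsilon\le c_N\min\{\bar\varepsilon,L\sigma\},\qquad2\le T\le c_NM(\varepsilon)S(\varepsilon),\qquad d\ge C_N\big(M(\varepsilon)+\log T\big).$$
Then the class contains an instance, with $\mathcal X$ a box, such that for **all** stepsize sequences $\alpha_k\ge0$ and $\beta_k\in[0,1]$,
$$\mathrm P\Big(\mathrm{err}(\mathbf z)\ge3\varepsilon\ \text{ for all }\mathbf z\in\mathrm{conv}\{\mathbf x_{i,k}:i\le N,\ k\le T\}\Big)\ge\tfrac12 .$$
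In particular, no choice of stepsizes and weights reaches accuracy $\varepsilon$ in $T$ iterations.

In this range, Theorems 1–3 show that the complexity of GDSRQ is $M(\varepsilon)S(\varepsilon)$, up to a factor depending only on $N$. For the monotone stepsizes of [1, Theorem 1], a much smaller dimension suffices.

**Proposition 1.** In classes (C) and (S), if $\alpha_k$ is required to be nonincreasing, Theorem 3 holds for every $d\ge C_N\log T$.

**Remark.** The bound in [1, Proposition 2] would give the convex rate $T^{-2/5}$. Its derivation contains an initial-distance term that is omitted from the final bound. Theorem 3 shows that this rate cannot hold uniformly over the class.

### D. Faster Rates from the Same Messages

GDSRQ balances conflicting subgradients only through the current disagreement. The next method stores the balancing force in a local vector $\mathbf p_i$. It runs in stages and has a switch $\kappa\in\{0,1\}$.

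**Algorithm 2 (one stage).** The inputs are points $\mathbf c_i\in\mathcal X$, a length $n$, stepsizes $\alpha,\eta>0$ and a weight $\tau\ge0$. Set $\mathbf x_{i,0}=\mathbf c_i$ and $\mathbf p_{i,-1}=\mathbf p_{i,0}=\boldsymbol\xi_{i,0}=0$. For $k=0,\dots,n-1$, compute
$$\begin{aligned}
\mathbf x_{i,k+1}&=\mathcal P_{\mathcal X}\big[\mathbf x_{i,k}-\alpha\big(\mathbf g_i(\mathbf x_{i,k})+\tau(\mathbf x_{i,k}-\mathbf c_i)+2\mathbf p_{i,k}-\mathbf p_{i,k-1}\big)\big],\\
\mathbf q_{i,k+1}&=Q(\mathbf x_{i,k+1}-\kappa\boldsymbol\xi_{i,k}),\\
\boldsymbol\xi_{i,k+1}&=\mathbf q_{i,k+1}-(\mathbf x_{i,k+1}-\kappa\boldsymbol\xi_{i,k}),\\
\mathbf p_{i,k+1}&=\mathbf p_{i,k}+\eta\Big(\mathbf q_{i,k+1}-\sum_ja_{ij}\mathbf q_{j,k+1}\Big).
\end{aligned}$$
The stage returns $\mathbf z_i=\frac1n\sum_{k=1}^n\mathbf x_{i,k}$, which becomes the next $\mathbf c_i$. The first stage uses $\mathbf c_i=\mathbf x_0$.

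Only $\mathbf q_{i,k}$ is transmitted. For $\kappa=0$ it is the randomly rounded iterate, exactly as in GDSRQ. For $\kappa=1$ the grid is unchanged, and at most one extra level is needed at each end of its range. Define
$$\sigma_\varepsilon=\max\{\sigma,\varepsilon/L\},\qquad K_\kappa(\varepsilon)=\frac1\delta\Big(\frac{L\sigma_\varepsilon}\varepsilon\Big)^{2-\kappa},$$
$$H(\mathbf X)=\frac1N\sum_if_i(\mathbf x_i)+\frac\tau2\|\mathbf X-\mathbf C\|^2 .$$

**Lemma 3.** Let $\tau+m\ge0$, $\tau\varepsilon\le L^2$ and $n\ge48K_\kappa(\varepsilon)$. Take $\alpha=\varepsilon/(200L^2)$. Take $\eta=\varepsilon/(6\sigma_\varepsilon^2)$ if $\kappa=0$, and $\eta=L/\sigma_\varepsilon$ if $\kappa=1$. Then, for fixed $\mathbf C$ and $\mathbf x\in\mathcal X$,
$$\mathbb E\Big[H(\mathbf Z)-H(\mathbf x)+\frac{2L^2}\varepsilon\|\mathbf Z^\perp\|^2\Big]\le\frac{100L^2}{\varepsilon n}\|\mathbf C-\mathbf x\|^2+\varepsilon.\tag{7}$$

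**Theorem 4.** For $\kappa\in\{0,1\}$, Algorithm 2 with the stages specified in Appendix G reaches accuracy $\varepsilon$ within the following total numbers of iterations:
$$\begin{aligned}
\text{(C)}:\quad&O\big(M(\varepsilon)+K_\kappa(\varepsilon)\big),\\
\text{(S)}:\quad&O\big(M(\varepsilon)+K_\kappa(\varepsilon)+\delta^{-1}\log(2+L/(\mu\sigma))\big),\\
\text{(W)}:\quad&O\big(M(\varepsilon)+(\Phi/\varepsilon)K_\kappa(\varepsilon)\big).
\end{aligned}$$

**Remark.** The cost of quantization is now added to $M(\varepsilon)$ instead of multiplying it. With the messages of GDSRQ, the complexities $\varepsilon^{-4},\varepsilon^{-3},\varepsilon^{-4}$ fall to $\varepsilon^{-2},\varepsilon^{-2},\varepsilon^{-3}$, and $\delta^{-2}$ falls to $\delta^{-1}$. With $\kappa=1$, the powers of $\varepsilon$ equal those of the centralized lower bounds [21], [22].

We do not claim that the $\kappa=0$ rates are optimal in classes (S) and (W). The instances of Theorem 3 are nonsmooth and their dimension grows with $T$, so GDSRQ may be faster under a fixed smoothness bound or in a fixed dimension.

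## Appendix

### A. Proof of Lemma 1

Drop the index $k$ and put $\mathbf W=\mathbf I-\beta\mathcal L$. Projection is nonexpansive, the rounding is unbiased and $\mathbf A$ is a contraction. Therefore
$$\mathbb E_k\|\mathbf X_{k+1}-\mathbf x\|^2\le\|\mathbf W\mathbf X-\mathbf x-\alpha\mathbf G\|^2+\beta^2\sigma^2.\tag{8}$$
On the complement of the consensus direction, the eigenvalues of $\mathbf W$ lie in $[0,1-\delta\beta]$. Thus
$$\|\mathbf W\mathbf X-\mathbf x\|^2\le\|\mathbf X-\mathbf x\|^2-\delta\beta\|\mathbf Y\|^2,\qquad\|\mathbf X-\mathbf W\mathbf X\|\le\|\mathbf Y\| .$$
The square on the right of (8) is therefore at most
$$\|\mathbf X-\mathbf x\|^2-\delta\beta\|\mathbf Y\|^2-2\alpha\langle\mathbf G,\mathbf X-\mathbf x\rangle+2\alpha L\|\mathbf Y\|+\alpha^2L^2 .$$
Now use $8\alpha L\|\mathbf Y\|\le\frac{\delta\beta}2\|\mathbf Y\|^2+32\alpha^2L^2/(\delta\beta)$ and $\delta\beta\le1$. ∎

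### B. Proof of Theorem 1

Comparing both averages with $f(\bar{\mathbf x})$ gives
$$\frac1N\sum_if(\mathbf x_i)\le\frac1N\sum_if_i(\mathbf x_i)+2L\|\mathbf X^\perp\|.\tag{9}$$
Let $r_t=\mathbb E\|\mathbf X_t-\mathbf x^*\|^2$. Lemma 1, (1) and (9) yield
$$2\alpha_t\,\mathbb E\,\mathrm{Err}(\mathbf X_t)\le(1-\mu\alpha_t)r_t-r_{t+1}+e_t .$$
Multiply by $\gamma^t/(2\alpha_t)$, sum, and apply Jensen's inequality. This proves (3).

Under (2),
$$\frac{e_t}{\alpha_t}\le E(\alpha_t),\qquad E(\alpha):=\frac{66\alpha L^2}\delta+34\Big(\frac{\alpha L^4\sigma^2}{\delta^2}\Big)^{1/3}.$$
Set $\alpha_\varepsilon=c\varepsilon/(L^2S(\varepsilon))$. For a small absolute constant $c$,
$$E(\alpha_\varepsilon)\le(66c+34c^{1/3})\varepsilon\le\varepsilon/12.\tag{10}$$

In class (C), take $\alpha_t=\alpha_\varepsilon$, uniform weights and $T=\lceil R^2/(\alpha_\varepsilon\varepsilon)\rceil$. Then (3) is at most $\varepsilon$.

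In class (S), take $\alpha_t=2/(\mu(t+2))$ and $\gamma^t=2(t+1)/(T(T+1))$. The weight condition holds with equality, the first term of (3) vanishes, and $\sum_t\gamma^t\alpha_t\le4/(\mu T)$. Since $E$ is increasing and concave, $T=\lceil4/(\mu\alpha_\varepsilon)\rceil$ suffices. Both values of $T$ are $O(M(\varepsilon)S(\varepsilon))$. ∎

### C. Proof of Theorem 2

**Part (a).** Fix $k$. Let $\hat{\mathbf x}$ be the proximal point of $\bar{\mathbf x}=\bar{\mathbf x}_k$, and put $s=\|\bar{\mathbf x}-\hat{\mathbf x}\|$ and $y_i=\|\mathbf x_{i,k}-\bar{\mathbf x}\|$. By (5),
$$\tfrac32\rho s^2\le f(\bar{\mathbf x})-f(\hat{\mathbf x})\le Ls.\tag{11}$$
We claim that
$$\langle\mathbf g_i(\mathbf x_{i,k}),\mathbf x_{i,k}-\hat{\mathbf x}\rangle\ge f_i(\bar{\mathbf x})-f_i(\hat{\mathbf x})-\tfrac\rho2s^2-3Ly_i.\tag{12}$$
If $y_i\le s$, then (11) gives $\frac\rho2(s+y_i)^2\le\frac\rho2s^2+Ly_i$, and (12) follows from (1) and Lipschitz continuity. If $y_i>s$, the left side is at least $-2Ly_i$, while $f_i(\bar{\mathbf x})-f_i(\hat{\mathbf x})\le Ly_i$. This proves the claim.

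Averaging (12) and using (11) gives $\langle\mathbf G_k,\mathbf X_k-\hat{\mathbf x}\rangle+3L\|\mathbf Y_k\|\ge\rho s^2$. Define
$$V_k=\varphi(\bar{\mathbf x}_k)+\rho\|\mathbf Y_k\|^2=\min_{\mathbf y\in\mathcal X}\big\{f(\mathbf y)+\rho\|\mathbf X_k-\mathbf y\|^2\big\}.$$
Bound $V_{k+1}$ by choosing $\mathbf y=\hat{\mathbf x}$. Lemmas 1 and 2 give
$$\mathbb E_kV_{k+1}\le V_k-\tfrac{\alpha_k}2\|\nabla\varphi(\bar{\mathbf x}_k)\|^2-\tfrac{\rho\delta\beta_k}2\|\mathbf Y_k\|^2+\rho e_k.\tag{13}$$
Since $V_k\ge f^*$ and $V_0\le f^*+\Phi$, summation proves (6).

**Part (b).** Take $\alpha_k=\alpha_\varepsilon$. From (10) and $\varepsilon\le L^2/\rho$ we get $\delta\beta_k/\alpha_k\ge33\rho$. Thus (4), (6) and (10) give
$$\frac1T\sum_{k<T}\mathbb E\,\mathrm{Err}(\mathbf X_k)\le\frac{6\Phi}{\rho\alpha_\varepsilon T}+\frac\varepsilon2 .$$
Choose $T=\lceil12\Phi/(\rho\alpha_\varepsilon\varepsilon)\rceil$.

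**Part (c).** Here $\sum e_k<\infty$, and $\beta_k\le1/2$ for large $k$. We consider only such $k$. Also $\sum\beta_k=\infty$, because $2\alpha_k\le\beta_k+\alpha_k^2/\beta_k$.

We use the Robbins–Siegmund theorem [24]: if nonnegative adapted sequences satisfy $\mathbb E_kA_{k+1}\le A_k-B_k+e_k$ with $\sum e_k<\infty$, then almost surely $A_k$ converges and $\sum B_k<\infty$.

Since $\|\mathbf X^\perp\|^2=\frac1{2N^2}\sum_{i,j}\|\mathbf x_i-\mathbf x_j\|^2$, projection does not increase disagreement. Hence
$$\mathbb E_k\|\mathbf Y_{k+1}\|^2\le\big((1-\delta\beta_k)\|\mathbf Y_k\|+\alpha_kL\big)^2+\beta_k^2\sigma^2\le(1-\delta\beta_k)\|\mathbf Y_k\|^2+e_k ,$$
and so $\mathbf Y_k\to0$ almost surely. By (13), $V_k$ converges almost surely, and $\Gamma_k=\|\nabla\varphi(\bar{\mathbf x}_k)\|$ satisfies $\mathbb E\sum\alpha_k\Gamma_k^2<\infty$. It remains to prove $\Gamma_k\to0$.

Fix $\theta>0$ and put $a=\theta/(36\rho L)$. Take $n$ so large that $\sigma^2\sum_{t\ge n}\beta_t^2\le a^2L^2$. Let $J_n$ be the first $j\ge n$ with $\Gamma_j\ge\theta$ and $\|\mathbf Y_j\|\le aL$.

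On $\{J_n=j\}$, put $s_k^2=\mathbb E_j\|\mathbf X_k-\bar{\mathbf x}_j\|^2$ for $k\ge j$. By (8), $s_{k+1}^2\le(s_k+\alpha_kL)^2+\beta_k^2\sigma^2$. Induction gives
$$s_k\le\Big(s_j^2+\sigma^2\sum_{j\le t<k}\beta_t^2\Big)^{1/2}+L\sum_{j\le t<k}\alpha_t .$$
For all $k\ge j$ with $\sum_{j\le t<k}\alpha_t\le a$, we obtain $s_k\le3aL$, and hence $\mathbb E_j\Gamma_k\ge\theta-6\rho s_k\ge\theta/2$. The stepsizes $\alpha_k$ at these indices sum to at least $a$. Therefore
$$\frac{a\theta^2}4\,\mathrm P(J_n<\infty)\le\mathbb E\sum_{k\ge n}\alpha_k\Gamma_k^2\longrightarrow0 .$$
Since $\mathbf Y_k\to0$, the event that $\Gamma_k\ge\theta$ infinitely often has probability zero. Lemma 2 transfers the conclusions from $\bar{\mathbf x}_k$ to each $\mathbf x_{i,k}$. ∎

### D. Proof of Theorem 3

The constants $c_N$ and $C_N$ are chosen last, sufficiently small and sufficiently large respectively. The symbol $\asymp$ hides factors depending only on $N$.

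**Step 1: the instance.** Take a unit eigenvector $\phi\in\mathbb R^N$ of $\mathcal L$ with eigenvalue $\delta$. Its entries have both signs and span a range of at least $N^{-1/2}$. After sorting, two consecutive entries differ by at least $N^{-3/2}$. Let $\mathcal S$ be the agents on one side of this gap, relabeled so that $1\in\mathcal S$. From $\delta=\sum_{i<j}a_{ij}(\phi_i-\phi_j)^2$ we get
$$a:=\max_{i\in\mathcal S}\sum_{j\notin\mathcal S}a_{ij}\le N^3\delta.\tag{14}$$

Put $\ell=L/(10N)$ and $r=10^6N^2\varepsilon/\ell$. We use $B$ blocks of $n$ coordinates and a function $\chi$ on $[0,1]$:

- In (C), $B=1$, $n=\lfloor R^2/r^2\rfloor$ and $\chi=0$.
- In (S), $B=1$, $n=\lfloor\ell/(2N\mu r)\rfloor$ and $\chi=0$.
- In (W), $n=\lceil24\ell/(\rho r)\rceil$, $B=\min\{n,\lfloor\Phi/(4\ell r)\rfloor\}$ and $\chi(z)=(2z-1)_+^2$.

The hypotheses ensure that all the rounded quantities are at least $1$, that $nB\asymp M(\varepsilon)$, and that $d':=d-nB\ge d/2$. Put $\sigma'=\sqrt{d'}\Delta/2\asymp\sigma$. The box $\mathcal X$ consists of the points
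$$\mathbf x=\big(r\mathbf u,\ \tfrac\Delta2(\mathbf 1+\mathbf v)\big),\qquad\mathbf u\in[0,1]^{B\times n},\quad\mathbf v\in[0,1]^{d'} .$$
The start is $\mathbf u=0$, $\mathbf v=0$. Let $\bar u_b$ be the mean of block $b$, and let
$$w(\mathbf x)=\frac{\sigma'}{d'}\sum_lv_l .$$
Then $w$ is affine and $1$-Lipschitz in $\mathbf x$, and $0\le w\le\frac\Delta2\|\mathbf v\|$. Define
$$\psi_{b,j}=-u_{b,j}-2\sum_{b'<b}\big(1-\chi(\bar u_{b'})\big),\qquad\psi=\max_{b,j}\psi_{b,j}\in[-1,0],$$
$$h=\max\{\ell r\psi,\ \ell(w-2r)\}-3\ell r\sum_b\chi(\bar u_b).$$
The local objectives are
$$f_1=h-3\ell w,\qquad f_i=-3\ell w\ \ (i\in\mathcal S\setminus\{1\}),\qquad f_i=2N\ell\Delta\|\mathbf v\|\ \ (i\notin\mathcal S).$$
In class (S), add $\frac\mu2\|\mathbf x-\mathbf x_0\|^2$ to every $f_i$. The oracle of agent 1 differentiates one active piece of the maximum, chosen by a fixed rule. The piece $\ell(w-2r)$ is the gate: when $w>2r$, no $\psi_{b,j}$ is selected.

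We check that the instance belongs to its class. Every piece of the maximum is convex. In (W), the last term of $h$ has a gradient with Lipschitz constant $24\ell/(nr)\le\rho$. So (1) holds.

Since $\chi'\le4$ and $B\le n$, the oracle for $h$ has norm at most $13\ell$ in the first $nB$ coordinates. The quadratic term in (S) has gradient norm at most $\mu(r\sqrt n+\sigma')\le2\ell$. All oracle norms and Lipschitz constants are thus at most $\max\{18,4N+2\}\ell\le L$.

Without the quadratic term, $Nf\ge h$, with equality at $\mathbf v=0$. In (C), the point $\mathbf u=\mathbf 1$, $\mathbf v=0$ is therefore a minimizer, at distance $r\sqrt n\le R$ from the start. In (W), $f(\mathbf x_0)=0$ and $f\ge-4\ell rB\ge-\Phi$.

**Step 2: if $\bar u_b\le1/2$ for some $b$, then $\mathrm{err}(\mathbf x)\ge3\varepsilon$.** In (C) and (S), such a point has $h\ge-\ell r/2$. At $\mathbf u=\mathbf 1$, $\mathbf v=0$ we have $h=-\ell r$, and the quadratic term is at most $\ell r/(4N)$. So $\mathrm{err}(\mathbf x)\ge\ell r/(4N)\ge3\varepsilon$.

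In (W), $\mathrm{err}(\mathbf x)=4\rho\|\mathbf x-\hat{\mathbf x}\|^2$. If $\|\mathbf x-\hat{\mathbf x}\|\ge r\sqrt n/4$, this is at least $6\ell r\ge3\varepsilon$. Otherwise some block of $\hat{\mathbf x}$ has mean at most $3/4$.

In the latter case we exhibit a feasible direction at $\hat{\mathbf x}$ along which $f$ decreases at rate at least $\ell/(33N\sqrt n)$ per unit length. Optimality of $\hat{\mathbf x}$ then forces $2\rho\|\mathbf x-\hat{\mathbf x}\|\ge\ell/(33N\sqrt n)$. Since $n\le48\ell/(\rho r)$, this gives
$$\mathrm{err}(\mathbf x)\ge\frac{\ell r}{48\cdot33^2N^2}\ge3\varepsilon .$$

Let $(\mathbf u,\mathbf v)$ now be the coordinates of $\hat{\mathbf x}$. If $\mathbf v\ne0$, shrink $\mathbf v$ toward zero. Then $h$ does not increase. Per unit length, the terms $-3\ell w$ increase by at most $3N\ell$ in total, and the norm terms decrease by at least $4N\ell$. So $f$ decreases at rate at least $\ell$.

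If $\mathbf v=0$, the gate is inactive. Let $b^*$ be the first block with mean at most $3/4$, and put $D=\sum_{b<b^*}(1-\bar u_b)$. Increase each $u_{b,j}$ with $b\le b^*$ at speed $1-u_{b,j}$. This direction has length at most $r\sqrt{n(D+1)}$.

In $\psi_{b,j}-3\sum_{b'}\chi(\bar u_{b'})$, every $\chi(\bar u_{b'})$ has coefficient $-1$ or $-3$. Moreover, $\chi'\ge2$ on $[3/4,1]$. The derivative of this expression is therefore at most
$$-2D-(1-u_{b,j})\mathbb 1\{b\le b^*\}.$$
If $D\ge1/64$, then $2D/\sqrt{D+1}\ge1/33$, as required.

If $D<1/64$, the bound $1-\chi(z)\le4(1-z)$ gives $\max_j\psi_{b^*,j}\ge-3/4-8D>-7/8$. Pieces with $b>b^*$ are at most $-3/2$. Hence each active piece has $b\le b^*$ and $u_{b,j}<7/8$. Its derivative is at most $-1/8$, and the direction has length at most $r\sqrt{2n}$. This again gives the required rate.

**Step 3: when the gate is closed.** Put $\omega_t=\alpha_t\ell/\sigma'$ and
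$$I_k=\Big\{t:\ 0\le t<k,\ \ a\sum_{t<j<k}\beta_j\le\tfrac12\Big\}.$$
For $k\ge1$ this is an interval ending at $k-1$, and $\prod_{t<j<k}(1-a\beta_j)\ge1/2$ for $t\in I_k$. Given $\vartheta\in(0,1/2]$, call $k$ *blocked* if
$$\sum_{t\in I_k}\beta_t^2\ge\vartheta^2\qquad\text{or}\qquad\sum_{t\in I_k}\omega_t\ge\vartheta .$$
We prove that, for some $c_1\in(0,1)$ depending only on $N$, every blocked $k$ satisfies
$$\mathrm P\big(w(\mathbf x_{1,k})\le c_1\vartheta\sigma'\big)\le e^{-c_1d'}.\tag{15}$$

Fix one coordinate of $\mathbf v$, and write $v_{i,t}$ for its value at agent $i$ and time $t$. In this variable the adjacent grid points are $\pm1$. Realize the rounding as $Q_{j,t}(v)=1$ if $U_{j,t}\le v$ and $-1$ otherwise, with independent $U_{j,t}$ uniform on $[-1,1]$. This map is nondecreasing in $v$.

For $i\in\mathcal S$, the corresponding oracle entry is at most $-\ell/\sqrt{d'}$, whichever piece is active. In class (S) this uses $\mu\sigma'\le\ell$. Thus
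$$v_{i,t+1}\ge\min\Big\{1,\ (1-\beta_t)v_{i,t}+\beta_t\sum_ja_{ij}Q_{j,t}(v_{j,t})+\omega_t\Big\}.$$

Choose deterministic $t_0\in I_k$ and $\pi_t\in[0,\min\{\omega_t,1\}]$. Define a comparison process by $\tilde v_{i,t_0}=0$ for all $i$, by $\tilde v_{i,t}=0$ for $i\notin\mathcal S$, and by
$$\tilde v_{i,t+1}=\frac{\pi_t}2+\Big(1-\frac{\pi_t}2\Big)\Big[(1-\beta_t)\tilde v_{i,t}+\beta_t\sum_ja_{ij}Q_{j,t}(\tilde v_{j,t})\Big],\qquad i\in\mathcal S .$$
Induction gives $-1\le\tilde v_{i,t}\le v_{i,t}$. The comparison processes of the $d'$ coordinates are independent and identically distributed.

Put $Z=\tilde v_{1,k}$ and $\Lambda^2=\sum_{t_0\le t<k}\beta_t^2$. The errors $\zeta_{j,t}=Q_{j,t}(\tilde v_{j,t})-\tilde v_{j,t}$ are uncorrelated martingale differences, with $|\zeta_{j,t}|\le2$ and $\mathbb E\zeta_{j,t}^2=1-\mathbb E\tilde v_{j,t}^2$. Unrolling the recursion gives
$$Z-\mathbb EZ=\sum_{t_0\le t<k}\beta_t\sum_j\lambda_{t,j}\zeta_{j,t},$$
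with deterministic $\lambda_{t,j}\ge0$ and $\sum_j\lambda_{t,j}\le1$. Hence $\mathrm{Var}\,Z\le\Lambda^2$. The same argument gives $\mathrm{Var}\,\tilde v_{j,t}\le\Lambda^2$ for all $j$ and $t\le k$.

The matrix $(1-\beta_t)\mathbf I+\beta_t\mathbf A_{\mathcal S\mathcal S}$ has row sums at least $1-a\beta_t$. So when $\pi\equiv0$, we also have $\sum_j\lambda_{t,j}\ge1/2$, and thus $\sum_j\lambda_{t,j}^2\ge1/(4N)$.

*Case I: $\sum_{I_k}\beta_t^2\ge\vartheta^2$.* Take $\pi\equiv0$ and the latest $t_0$ for which $\Lambda\ge\vartheta$. All comparison variables have mean zero.

If $\Lambda^2\le1/2$, then every $\mathbb E\zeta_{j,t}^2\ge1/2$. If $\Lambda^2>1/2$, then $\beta_{t_0}^2\ge\Lambda^2-\vartheta^2\ge\Lambda^2/2$ and $\mathbb E\zeta_{j,t_0}^2=1$. In both situations $\mathbb EZ^2\ge\Lambda^2/(8N)$.

Azuma's inequality gives $\mathrm P(|Z|\ge z)\le2e^{-z^2/(8\Lambda^2)}$, so $\mathbb EZ^4\le256\Lambda^4$. By Hölder's inequality,
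$$\mathbb EZ_+=\tfrac12\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{2(\mathbb EZ^4)^{1/2}}\ge\frac\Lambda{32(8N)^{3/2}},\qquad\mathbb EZ_+^2\le\Lambda^2 .$$

*Case II: $\sum_{I_k}\beta_t^2<\vartheta^2$ and $\sum_{I_k}\omega_t\ge\vartheta$.* Take $t_0=\min I_k$ and $\sum_{I_k}\pi_t=\vartheta$. The numbers $m_t=\min_{i\in\mathcal S}\mathbb E\tilde v_{i,t}$ are nonnegative and satisfy
$$m_{t+1}\ge\pi_t/2+(1-\pi_t/2)(1-a\beta_t)m_t .$$
Hence $\mathbb EZ\ge\vartheta/8$. The largest mean grows by at most $\pi_t/2$ per step, so $\mathbb EZ\le\vartheta/2$. Therefore $\mathbb EZ_+\ge\vartheta/8$ and $\mathbb EZ_+^2\le2\vartheta^2$.

In either case, $w(\mathbf x_{1,k})/\sigma'$ is at least the average of $d'$ independent copies of $Z_+$. Chernoff's bound, with $e^{-z}\le1-z+z^2/2$ for $z\ge0$, shows that this average is at most $\frac12\mathbb EZ_+$ with probability at most
$$\exp\big(-d'(\mathbb EZ_+)^2/(8\,\mathbb EZ_+^2)\big).$$
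This proves (15).

From now on set $\vartheta=2r/(c_1\sigma')\asymp\varepsilon/(L\sigma)$. It is at most $1/2$ by hypothesis, and the threshold in (15) equals $2r$.

**Step 4: the unblocked steps are small in total.** Let $k$ be unblocked. Then $\sum_{t\in I_k}\alpha_t\ell<2r/c_1$. If $I_k\ne\{0,\dots,k-1\}$, then also $\sum_{I_k}\beta_t>1/(2a)$, and Cauchy–Schwarz gives $|I_k|\ge1/(4a^2\vartheta^2)$.

Take the last unblocked $k<T$, remove $I_k\cup\{k\}$, and repeat on the earlier times. The removed intervals are disjoint and cover all unblocked times. All but at most one have length at least $1/(4a^2\vartheta^2)$. Consequently,
$$\sum_{k<T,\ k\text{ unblocked}}\min\{\alpha_k\ell,r\}\le\frac{3r}{c_1}\big(1+4a^2\vartheta^2T\big).\tag{16}$$

**Step 5: some block keeps a small mean.** Let $F_{b,k}=\sum_i\bar u_b(\mathbf x_{i,k})$, and let $T_b$ be the first $k$ with $F_{b,k}>1/2$.

For $k<T_b$ we have $\chi'(\bar u_b(\mathbf x_{1,k}))=0$. So the subgradient step can increase a coordinate of block $b$ only if agent 1 selects a piece $\psi_{b,j}$. In that case it increases one coordinate of $\mathbf x_{1,k}$ by at most $\alpha_k\ell$.

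Quantized averaging preserves $F_{b,k}$ in conditional expectation. It also keeps these coordinates nonnegative, because $0$ is a grid point. For $z\ge0$ and any real $p$, the projection of $z+p$ onto $[0,r]$ is at most $z+\min\{p_+,r\}$. Therefore
$$\tfrac12\mathrm P(T_b\le T)\le\mathbb EF_{b,T\wedge T_b}\le\frac1{nr}\sum_{k<T}\min\{\alpha_k\ell,r\}\,\mathrm P(\text{some }\psi_{b,j}\text{ is selected at time }k).$$
At most one block is selected at each time, and none is selected if $w(\mathbf x_{1,k})>2r$. Average over $b$ and use (15) and (16):
$$\mathrm P(T_b\le T\text{ for all }b)\le\frac2{nB}\Big[\frac3{c_1}\big(1+4a^2\vartheta^2T\big)+Te^{-c_1d'}\Big].\tag{17}$$

Here $nB\asymp M(\varepsilon)\ge1/c_N$. By (14) and $\varepsilon\le L\sigma$, the product $a^2\vartheta^2S(\varepsilon)$ is bounded by a constant depending only on $N$. The hypotheses on $T$ and $d$ thus make (17) at most $1/2$.

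On the complementary event, one block has mean at most $1/2$ at every iterate of every agent up to time $T$. The same then holds on their convex hull, and Step 2 completes the proof. ∎

### E. Proof of Proposition 1

Replace the single block by one coordinate $r\sqrt n\,u$ with $u\in[0,1]$. Set $\psi=-u$ and $d'=d-1$. In class (C), take $n=\lfloor R^2/(4r^2)\rfloor$. Start at $u=0$ and $\mathbf v=(3r/\sigma')\mathbf 1$, keeping the quadratic term centered at $u=0$, $\mathbf v=0$. In class (C), the initial distance is $r\sqrt{n+9}\le R$. The rest of Steps 1–4 is unchanged.

Selecting $\psi$ now raises $u$ by at most $\min\{\alpha_k\ell/(nr),1\}$. It is not selected at $k=0$, since $w=3r$. For unblocked $k\ge1$ we have $k-1\in I_k$, so $\alpha_k\ell\le\alpha_{k-1}\ell<2r/c_1$. Hence $\alpha_k\ell\le(2/c_1)\min\{\alpha_k\ell,r\}$ at these times. Step 5 now gives
$$\mathrm P(T_1\le T)\le\frac{12}{c_1^2n}\big(1+4a^2\vartheta^2T\big)+2Te^{-c_1d'}\le\frac12 .\qquad∎$$

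### F. Proof of Lemma 3

The parameters satisfy $\alpha(\tau+2\eta)\le1/2$. Put $\mathbf D_k=\mathbf X_{k+1}-\mathbf X_k$ and $\tilde{\mathbf G}_k=\mathbf G_k+\tau(\mathbf X_k-\mathbf C)$. The function $H$ is convex with subgradient $\tilde{\mathbf G}_k$ at $\mathbf X_k$, and
$$H(\mathbf X_{k+1})\le H(\mathbf X_k)+\langle\tilde{\mathbf G}_k,\mathbf D_k\rangle+2L\|\mathbf D_k\|+\tfrac\tau2\|\mathbf D_k\|^2 .$$
The rows of $\mathbf P_k$ sum to zero. The optimality condition for the projection therefore gives
$$\begin{aligned}
&H(\mathbf X_{k+1})-H(\mathbf x)+\langle2\mathbf P_k-\mathbf P_{k-1},\mathbf X_{k+1}\rangle\\
&\quad\le\frac{\|\mathbf X_k-\mathbf x\|^2-\|\mathbf X_{k+1}-\mathbf x\|^2}{2\alpha}+2L\|\mathbf D_k\|-\Big(\frac1{2\alpha}-\frac\tau2\Big)\|\mathbf D_k\|^2 .
\end{aligned}\tag{18}$$

Let $\boldsymbol\Xi_k$ have rows $\boldsymbol\xi_{i,k}$. Given the history before the $k$th rounding, which determines $\mathbf X_k$, it has mean zero and second moment at most $\sigma^2$. For $k\ge1$ put
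$$\mathbf U_k=\mathbf X_k+(1-\kappa)\boldsymbol\Xi_k,\qquad\mathbf S_k=\sum_{t=1}^k\mathbf U_t,$$
and set $\mathbf U_0=\mathbf S_0=\boldsymbol\Xi_{-1}=\mathbf D_{-1}=0$. Since $\mathbf Q_k=\mathbf X_k+\boldsymbol\Xi_k-\kappa\boldsymbol\Xi_{k-1}$, we have $\mathbf P_k=\eta\mathcal L(\mathbf S_k+\kappa\boldsymbol\Xi_k)$. Hence
$$2\mathbf P_k-\mathbf P_{k-1}=\eta\mathcal L(\mathbf S_k+\mathbf U_k)+\kappa\eta\mathcal L(2\boldsymbol\Xi_k-\boldsymbol\Xi_{k-1}).\tag{19}$$

Write $|\mathbf U|^2=\langle\mathcal L\mathbf U,\mathbf U\rangle\le2\|\mathbf U\|^2$. For the first term of (19), summation by parts gives
$$\sum_{k<n}\langle\mathcal L(\mathbf S_k+\mathbf U_k),\mathbf X_{k+1}\rangle=\sum_{k=1}^n\langle\mathcal L\mathbf S_k,\mathbf X_k\rangle-\langle\mathcal L\mathbf U_n,\mathbf X_n-\mathbf x\rangle+\sum_{k<n}\langle\mathcal L\mathbf U_k,\mathbf D_k\rangle.\tag{20}$$
We have
$$\sum_{k=1}^n\langle\mathcal L\mathbf S_k,\mathbf U_k\rangle=\tfrac12|\mathbf S_n|^2+\tfrac12\sum_{k=1}^n|\mathbf U_k|^2,\qquad\mathbb E\langle\mathcal L\mathbf S_k,\mathbf U_k-\mathbf X_k\rangle\le2(1-\kappa)\sigma^2 .$$
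By Young's inequality, the last two terms of (20) sum to at least
$$-\tfrac12\sum_{k=1}^n|\mathbf U_k|^2-\|\mathbf X_n-\mathbf x\|^2-\sum_{k<n}\|\mathbf D_k\|^2 .$$
With $d_k^2=\mathbb E\|\mathbf D_k\|^2$, the expectation of (20) is thus at least
$$\tfrac12\mathbb E|\mathbf S_n|^2-\mathbb E\|\mathbf X_n-\mathbf x\|^2-\sum_{k<n}d_k^2-2(1-\kappa)n\sigma^2 .$$

For the second term of (19), use $\mathbb E\langle\mathcal L\boldsymbol\Xi_k,\mathbf X_k\rangle=0$:
$$\sum_{k<n}\mathbb E\langle\mathcal L(2\boldsymbol\Xi_k-\boldsymbol\Xi_{k-1}),\mathbf X_{k+1}\rangle=\sum_{k<n}\mathbb E\big[2\langle\mathcal L\boldsymbol\Xi_k,\mathbf D_k\rangle-\langle\mathcal L\boldsymbol\Xi_{k-1},\mathbf D_k+\mathbf D_{k-1}\rangle\big]\ge-8\sigma\sum_{k<n}d_k .$$

Sum (18), insert these two bounds and apply Jensen's inequality. The coefficient of $\mathbb E\|\mathbf X_n-\mathbf x\|^2$ on the right is $\eta-1/(2\alpha)\le0$. The terms in each $d_k$ are at most
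$$(2L+8\kappa\eta\sigma)d_k-\frac{d_k^2}{4\alpha}\le\alpha(2L+8\kappa\eta\sigma)^2 .$$
We obtain
$$\mathbb E\Big[H(\mathbf Z)-H(\mathbf x)+\frac\eta{2n}|\mathbf S_n|^2\Big]\le\frac{\|\mathbf C-\mathbf x\|^2}{2\alpha n}+\alpha(2L+8\kappa\eta\sigma)^2+2(1-\kappa)\eta\sigma^2 .$$

Finally, $\mathbb E\|\mathbf S_n/n-\mathbf Z\|^2\le(1-\kappa)\sigma^2/n$, $|\mathbf S_n|^2\ge\delta\|\mathbf S_n^\perp\|^2$ and $\delta\le2$. Therefore
$$\frac\eta{2n}\mathbb E|\mathbf S_n|^2\ge\frac{\eta\delta n}4\mathbb E\|\mathbf Z^\perp\|^2-(1-\kappa)\eta\sigma^2 .$$
The stated parameters give $\eta\delta n/4\ge2L^2/\varepsilon$ and $\alpha(2L+8\kappa\eta\sigma)^2+3(1-\kappa)\eta\sigma^2\le\varepsilon$. This proves (7). ∎

### G. Proof of Theorem 4

It suffices to reach accuracy $O(\varepsilon)$, since $\varepsilon$ can be divided by an absolute constant. Each stage uses the stepsizes of Lemma 3, applied conditionally on the earlier stages.

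When $\tau=0$, combine (7), (9) and $2L\|\mathbf Z^\perp\|\le\varepsilon+L^2\|\mathbf Z^\perp\|^2/\varepsilon$ to get
$$\mathbb E\,\mathrm{Err}(\mathbf Z)\le\frac{100L^2}{\varepsilon n}\|\mathbf C-\mathbf x^*\|^2+2\varepsilon.\tag{21}$$

**Class (C).** Run one stage with $\tau=0$ and $n=\lceil100M(\varepsilon)+48K_\kappa(\varepsilon)\rceil$. By (21), the accuracy is $3\varepsilon$.

**Class (S).** Put $\varepsilon_j=2^{-j}L^2/(2\mu)$. Run stage $j\ge1$ with $\tau=0$, target $\varepsilon_j$ and length $\lceil800M(\varepsilon_j)+48K_\kappa(\varepsilon_j)\rceil$. Strong convexity gives $\frac\mu2\|\mathbf C-\mathbf x^*\|^2\le\mathrm{Err}(\mathbf C)$, so (21) becomes
$$\mathbb E\,\mathrm{Err}(\mathbf Z)\le\tfrac14\mathrm{Err}(\mathbf C)+2\varepsilon_j .$$
The initial error is at most $2L^2/\mu=4\varepsilon_0$. By induction, the expected error after stage $j$ is at most $4\varepsilon_j$.

Stop when $\varepsilon_j\le\varepsilon$. The terms $M(\varepsilon_j)$ sum geometrically, as do the terms $K_\kappa(\varepsilon_j)$ with $\varepsilon_j\le L\sigma$. There are $O(\log(2+L/(\mu\sigma)))$ other stages, each with $K_\kappa(\varepsilon_j)=1/\delta$.

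**Class (W).** We may assume $\varepsilon\le L^2/(3\rho)$. Run $J=\lceil\Phi/\varepsilon\rceil$ stages with
$$\tau=2\rho,\qquad n=\lceil1200L^2/(\rho\varepsilon)+48K_\kappa(\varepsilon)\rceil .$$
In one stage, let $\hat{\mathbf c}$ be the proximal point of $\bar{\mathbf c}$, and put
$$s=\|\bar{\mathbf c}-\hat{\mathbf c}\|,\qquad\Gamma=f(\bar{\mathbf z})+\rho\|\bar{\mathbf z}-\bar{\mathbf c}\|^2-\varphi(\bar{\mathbf c}).$$
We have $H(\hat{\mathbf c})=\varphi(\bar{\mathbf c})+\rho\|\mathbf C^\perp\|^2$ and $H(\mathbf Z)\ge\varphi(\bar{\mathbf c})+\Gamma-L\|\mathbf Z^\perp\|$. Thus (7) with $\mathbf x=\hat{\mathbf c}$ gives
$$\mathbb E\Big[\Gamma+\frac{L^2}\varepsilon\|\mathbf Z^\perp\|^2\Big]\le\frac\rho{12}s^2+\frac{13\rho}{12}\|\mathbf C^\perp\|^2+2\varepsilon.\tag{22}$$
By (5), $\rho\|\bar{\mathbf z}-\hat{\mathbf c}\|^2\le2\Gamma$, so $\rho\|\bar{\mathbf z}-\bar{\mathbf c}\|^2\ge\rho s^2/2-2\Gamma$. Consequently,
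$$\varphi(\bar{\mathbf z})\le f(\bar{\mathbf z})\le\varphi(\bar{\mathbf c})+3\Gamma-\rho s^2/2 .$$
Define $\Psi(\mathbf C)=\varphi(\bar{\mathbf c})+3L^2\|\mathbf C^\perp\|^2/\varepsilon$. Using (22), then $3L^2/\varepsilon\ge9\rho$, and then (4), we obtain
$$\mathbb E\Psi(\mathbf Z)\le\Psi(\mathbf C)-\frac\rho4s^2-5\rho\|\mathbf C^\perp\|^2+6\varepsilon\le\Psi(\mathbf C)-\frac1{32}\mathrm{Err}(\mathbf C)+6\varepsilon .$$
The potential starts at most at $f^*+\Phi$ and never falls below $f^*$. Output the starting points of a uniformly chosen stage. Their expected error is at most $32(\Phi/J+6\varepsilon)\le224\varepsilon$. The total number of iterations is $Jn=O(M(\varepsilon)+(\Phi/\varepsilon)K_\kappa(\varepsilon))$. ∎
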